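# A short proof of the limit theorems for stopping functionals of an α-mixing process

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shift method approximates the expectation of a functional $F$ by its ergodic averages. Ben Alaya and Pagès obtained a covariance bound and a Central Limit Theorem (CLT) for these averages when $F$ is determined by an α-mixing process up to a stopping time. We give a short proof of both results. The covariance bound is read off the definition of α-mixing, and a convexity identity then reduces the CLT to the martingale case. One use of Doob's inequality reduces the Law of the Iterated Logarithm (LIL) to the martingale case as well, with no additional assumption.

*Keywords:* α-mixing process; stopping time; reverse martingale; rate of convergence

AMS Subject Classification: Primary 60F05; 60F15

## 1. Introduction and mathematical framework

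The shift method of Bouleau [4] and Ben Alaya [1] computes the expectation of a functional $F$ from a single path, by means of Birkhoff's theorem. The functionals met in simulation read only finitely many coordinates, whose number is set by a stopping rule. The question is how fast their averages converge.

Let $(X_n)_{n\in\mathbb N}$ be the canonical process on $(\mathbb R^d)^{\mathbb N}$, $\theta$ the left shift and $\mathbb P$ a $\theta$-invariant probability. Put $\mathcal F_0^m:=\sigma(X_0,\dots,X_m)$ and $\mathcal F_k^\infty:=\sigma(X_i,\ i\ge k)$. The process is assumed to be *α-mixing*: for some sequence $\alpha(n)\to0$ and all $0\le m<k$,

$$|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le\alpha(k-m),\qquad A\in\mathcal F_0^m,\ B\in\mathcal F_k^\infty. \tag{1}$$

Let $T$ be an $(\mathcal F_0^m)$-stopping time, and let $\mathcal F_T$ consist of the events $A$ such that $A\cap\{T\le m\}\in\mathcal F_0^m$ for every $m$. Fix $\delta>0$ and set

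$$q:=2+\delta,\qquad q':=\frac{2+\delta}{1+\delta},\qquad\text{so that}\qquad \frac1q+\frac1{q'}=1,\qquad 1-\frac2q=\frac{\delta}{2+\delta}.$$

The limit theorems will be proved under the assumption

$$\sum_{n\ge1}\alpha(n)^{1-2/q}<\infty,\qquad \sum_{n\ge0}\mathbb P(T>n)^{1/q'}<\infty,\qquad F\in L^q(\mathcal F_T),\qquad \mathbb E(F)=0. \tag{H}$$

The condition on $T$ holds as soon as $T\in L^p$ for some $p>q'$. Finally, $[x]$ is the integer part of $x$, and

$$S_n(F):=\sum_{k=0}^{n-1}F\circ\theta^k,\qquad \sigma^2(F):=\operatorname{Var}(F)+2\sum_{k\ge1}\operatorname{Cov}(F,F\circ\theta^k).$$

Under (H), with $T\in L^p$ and $p>q'$, Ben Alaya and Pagès [2] obtain the following results.

1. An explicit bound on $\operatorname{Cov}(F,F\circ\theta^k)$ makes $\sigma^2(F)$ absolutely convergent (their Theorem 3).
2. The CLT holds, with variance $\sigma^2(F)$ (their Theorem 5).
3. For every $\varepsilon>0$, $S_n(F)=o(n^{1/2}(\log n)^{3/2+\varepsilon})$ a.s. (their Theorem 4).
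4. The LIL holds if, in addition, $\delta\le2$, $\alpha(n)=o(n^{-168(1+2/\delta)})$ and $T$ has a moment of some order $p(\delta)>66$ (their Theorem 7).

Items 1 and 2 form the main result, and we know of no proof other than the original one. That proof applies Davydov's covariance inequality twice, and then Ibragimov's CLT for mixing sequences to each truncation $F\mathbf 1_{\{T\le\ell\}}$. It goes on to find the limits in $\ell$ of the asymptotic variances of the truncation and of the remainder, and ends with a double limit. Items 3 and 4 call on the theorems of Gál–Koksma and Philipp–Stout.

The aim of this paper is to replace all of this by two observations.

* An event of $\mathcal F_T$ lies between two events of $\mathcal F_0^m$ which differ by $\{T>m\}$. Integrating over level sets gives item 1.
* Although $F$ may look arbitrarily far ahead, $F\circ\theta^k$ is adapted to the *decreasing* filtration $(\mathcal F_k^\infty)$, so no truncation is needed. By duality, the covariance bound turns $S_n(F)$ into a sum of reverse martingale differences plus two boundary terms. Convexity gives the variance of these differences.

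No theorem on mixing processes is quoted. The only limit theorem used for item 2 is the martingale CLT, and Ibragimov's theorem comes out as the case $T=0$.

Several of the tools are borrowed. The integration over level sets with quantile functions is Rio's [14], and mixing bounds made of two parts, like (3) below, were studied by Bradley and Peligrad [5]. The martingale decomposition is Gordin's [11]. Decompositions with a merely integrable boundary term are treated by Esseen and Janson [9] and Liverani [13], and the integrability condition we arrive at is of the Dedecker–Rio type [7]. Lemma 1, a discrete analogue of Tanaka's formula, takes the place of these general criteria. The closest result to Lemma 2 that we know is due to Giraudo [10]; see Section 5.1.

Section 2 recalls the martingale limit theorems. Section 3 contains the covariance bound and Section 4 the CLT. Section 5 deals with the a.s. rates, and with a question raised at the end of [2].

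## 2. Some background

### 2.1. The shift and its transfer operator

The shift is ergodic. Indeed, an invariant event belongs to every $\mathcal F_k^\infty$. By (1) it is independent of every $\mathcal F_0^m$, hence of itself.

For $U\in L^1$, define $KU$ by $(KU)\circ\theta=\mathbb E(U\mid\mathcal F_1^\infty)$. By stationarity, $K$ is a contraction of every $L^r$, $1\le r\le\infty$, and

$$\mathbb E(K^kU\cdot V)=\mathbb E(U\cdot V\circ\theta^k),\qquad U,V\in L^2. \tag{2}$$

### 2.2. Reverse martingale differences

**Theorem 1.** *Let $\theta$ be ergodic and let $M\in L^2$ satisfy $\mathbb E(M\mid\mathcal F_1^\infty)=0$. Then*

*(a) $S_n(M)/\sqrt n\xrightarrow{\mathcal L}\mathcal N(0;\mathbb E(M^2))$;*

*(b) $\limsup_n S_n(M)/\sqrt{2n\log\log n}=\|M\|_2$ a.s.*

Part (a) is the Billingsley–Ibragimov theorem [3, 12]. It applies because the two-sided stationary extension of $(M\circ\theta^k)$, read backwards, is an ergodic martingale difference sequence whose $n$th partial sum has the law of $S_n(M)$.

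Part (b) is needed only in Section 5. It follows from Corollary 2.5 of Cuny and Merlevède [6], which approximates $S_n(M)$ a.s., up to $o(\sqrt{n\log\log n})$, by sums of i.i.d. $\mathcal N(0;\mathbb E(M^2))$ variables.

## 3. A covariance bound for stopping functionals

**Theorem 2.** *Let $0\le m<k$, $a:=\alpha(k-m)$ and $b:=\mathbb P(T>m)$. If $F\in L^q(\mathcal F_T)$, $G\in L^q(\mathcal F_k^\infty)$ and $\mathbb E(G)=0$, then*

$$|\mathbb E(FG)|\le 4a^{1-2/q}\|F\|_q\|G\|_q+b^{1/q'}\|F\|_q\|G\|_{q'}.$$

*Proof.* Consider the bilinear form

$$\Gamma(U,V):=\mathbb E(UV)-\mathbb E(U\mathbf 1_{\{T\le m\}})\,\mathbb E(V),$$

for which $\Gamma(F,G)=\mathbb E(FG)$. Let $A\in\mathcal F_T$ and $B\in\mathcal F_k^\infty$ have probabilities $x$ and $y$. In the inclusions

$$A\cap\{T\le m\}\ \subset\ A\ \subset\ (A\cap\{T\le m\})\cup\{T>m\},$$

the two outer events belong to $\mathcal F_0^m$. Intersecting with $B$ and applying (1) to them gives

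$$-a\le\Gamma(\mathbf 1_A,\mathbf 1_B)\le a+by. \tag{3}$$

Moreover, $\Gamma(\mathbf 1_A,\mathbf 1_B)$ is a difference of two numbers in $[0,\min(x,y)]$. Hence

$$-\min(a,x,y)\le\Gamma(\mathbf 1_A,\mathbf 1_B)\le\min(a,x,y)+\min(x,by). \tag{4}$$

Let $U\in\{F^+,F^-\}$ and $V\in\{G^+,G^-\}$. Take $A=\{U>s\}$, $B=\{V>t\}$ and integrate (4) over $s,t>0$. The middle term becomes $\Gamma(U,V)$. For the other terms, recall that the quantile function $Q_U(z):=\int_0^\infty\mathbf 1_{\{\mathbb P(U>s)>z\}}\,ds$ has the law of $U$ on $(0,1)$ and vanishes for $z\ge1$. Write each minimum as $\int_0^\infty\mathbf 1_{\{z<\min\}}\,dz$. Fubini's theorem and Hölder's inequality give

$$\begin{aligned}
\iint\min(a,x,y)\,ds\,dt&=\int_0^aQ_U(z)Q_V(z)\,dz\le a^{1-2/q}\|U\|_q\|V\|_q,\\
\iint\min(x,by)\,ds\,dt&=\int_0^bQ_U(z)Q_V(z/b)\,dz\le b^{1/q'}\|U\|_q\|V\|_{q'}.
\end{aligned} \tag{5}$$

Now expand $\Gamma(F^+-F^-,G^+-G^-)$. Using the upper bound for equal signs and the lower bound for opposite signs, we get

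$$\mathbb E(FG)\le4a^{1-2/q}\|F\|_q\|G\|_q+b^{1/q'}\big(\|F^+\|_q\|G^+\|_{q'}+\|F^-\|_q\|G^-\|_{q'}\big).$$

The last bracket is at most $\|F\|_q\|G\|_{q'}$, by Hölder's inequality in $\mathbb R^2$. The same bound holds for $-F$. ∎

The choice $G=F\circ\theta^k$, $m=[k/2]$ and Markov's inequality give Theorem 3 of [2], with the constant 4 in place of 16.

**Corollary 1.** *If $F\in L^{2+\delta}(\mathcal F_T)$ is centred and $T\in L^p$, then for every $k\ge2$*

$$|\operatorname{Cov}(F\circ\theta^k,F)|\le4\|F\|_{2+\delta}^2\,\alpha(k-[k/2])^{\frac{\delta}{2+\delta}}+\|F\|_{\frac{2+\delta}{1+\delta}}\|F\|_{2+\delta}\left(\frac{\mathbb E(T^p)}{[k/2]^p}\right)^{\frac{1+\delta}{2+\delta}}.$$

## 4. The Central Limit Theorem for stopping functionals

**Theorem 3.** *Under (H), the series $\sigma^2(F)$ converges absolutely and*

$$\frac{S_n(F)}{\sqrt n}\xrightarrow{\mathcal L}\mathcal N(0;\sigma^2(F))\quad\text{as }n\to\infty.$$

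We need a form of Pythagoras' theorem for variables which may not be square integrable. For $\lambda>0$, let $\psi_\lambda(x):=(|x|-\lambda)^+$. This convex function has the bounded subgradient $\psi'_\lambda(x):=\operatorname{sgn}(x)\mathbf 1_{\{|x|>\lambda\}}$, and

$$2\int_0^\infty\psi_\lambda(x)\,d\lambda=x^2,\qquad\int_0^\infty\psi'_\lambda(x)\,d\lambda=x. \tag{6}$$

**Lemma 1.** *Let $u\in L^1$, let $v:=\mathbb E(u\mid\mathcal G)$ for some σ-field $\mathcal G$, and let $g$ have the same law as $v$. If $u^2-g^2\in L^1$, then $\mathbb E((u-v)^2)=\mathbb E(u^2-g^2)$.*

*Proof.* Set

$$D_\lambda:=\psi_\lambda(u)-\psi_\lambda(v)-\psi'_\lambda(v)(u-v),\qquad\Delta_\lambda:=\psi_\lambda(u)-\psi_\lambda(g).$$

These variables are integrable. They have the same mean, since $\psi'_\lambda(v)(u-v)$ is centred and $g$ has the law of $v$. By (6),

$$2\int_0^\infty D_\lambda\,d\lambda=(u-v)^2,\qquad2\int_0^\infty\Delta_\lambda\,d\lambda=u^2-g^2.$$

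Take expectations. Fubini's theorem applies to the first integral because $D_\lambda\ge0$, by convexity. It applies to the second because $\Delta_\lambda$ does not change sign with $\lambda$, so that $2\int_0^\infty|\Delta_\lambda|\,d\lambda=|u^2-g^2|\in L^1$. ∎

*Proof of Theorem 3.* Let $k\ge1$ and $\|V\|_q\le1$. The centred variable $G:=(V-\mathbb E(V))\circ\theta^k$ satisfies $\|G\|_{q'}\le\|G\|_q\le2$. Since $F$ is centred, (2) gives $\mathbb E(K^kF\cdot V)=\mathbb E(FG)$. Apply Theorem 2 with $m=[k/2]$ and take the supremum over $V$:

$$\|K^kF\|_{q'}\le2\|F\|_q\Big(4\alpha(k-[k/2])^{1-2/q}+\mathbb P(T>[k/2])^{1/q'}\Big).$$

By (H) the right-hand side is summable. We may therefore define, in $L^{q'}$,

$$g:=\sum_{k\ge1}K^kF,\qquad u:=F+g,\qquad M:=u-g\circ\theta.$$

Then $Ku=g$, that is, $\mathbb E(u\mid\mathcal F_1^\infty)=g\circ\theta$. Hence $\mathbb E(M\mid\mathcal F_1^\infty)=0$, and

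$$S_n(F)=S_n(M)+g\circ\theta^n-g. \tag{7}$$

As $F\in L^q$ and $\sum_k\|K^kF\|_{q'}<\infty$, the series

$$u^2-g^2=F^2+2\sum_{k\ge1}F\,K^kF \tag{8}$$

converges absolutely in $L^1$. By (2), its term-by-term expectation is the series $\sigma^2(F)$, which thus converges absolutely. Lemma 1, with $v=g\circ\theta$, gives $\mathbb E(M^2)=\sigma^2(F)$.

Finally, $(g\circ\theta^n-g)/\sqrt n\to0$ in probability, because $g\circ\theta^n$ has the law of $g$. The result follows from (7) and Theorem 1(a). ∎

**Remark.** Theorem 3 contains Theorem 5 of [2]. It also covers the refinements noted in Section 3.1.1(a) and (c) of that paper. The first is the tail condition in (H). The second concerns bounded $F$ with $\sum_n\alpha(n)<\infty$ and $\mathbb E(T)<\infty$, for which the proofs above apply with $q=\infty$ and $q'=1$.

## 5. The law of the iterated logarithm

### 5.1. The a.s. rate of convergence

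**Theorem 4.** *Under (H), almost surely,*

$$\limsup_{n\to\infty}\frac{S_n(F)}{\sqrt{2n\log\log n}}=\sigma(F)\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{S_n(F)}{\sqrt{2n\log\log n}}=-\sigma(F).$$

This follows from (7), Theorem 1(b) applied to $\pm M$, and the next lemma, in which we keep the notation of Section 4.

**Lemma 2.** *One has $g\circ\theta^n=o(\sqrt n)$ a.s.*

*Proof.* By Jensen's inequality,

$$\psi_\lambda(g)\circ\theta\le\mathbb E(\psi_\lambda(u)\mid\mathcal F_1^\infty)\le\mathbb E(\psi_\lambda(g)+|\Delta_\lambda|\mid\mathcal F_1^\infty).$$

By stationarity, the non-negative $\mathcal F_k^\infty$-measurable variables

$$W_k:=\psi_\lambda(g)\circ\theta^k+\sum_{i=k}^{n-1}|\Delta_\lambda|\circ\theta^i,\qquad0\le k\le n,$$

therefore satisfy $W_{k+1}\le\mathbb E(W_k\mid\mathcal F_{k+1}^\infty)$. Thus $W_n,W_{n-1},\dots,W_0$ is a submartingale. With $h(\lambda):=\mathbb E|\Delta_\lambda|$, Doob's inequality gives

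$$\mathbb P\Big(\max_{k\le n}|g\circ\theta^k|\ge2\lambda\Big)\le\frac{\mathbb E(W_0)}{\lambda}\le\frac{\|g\|_1+n\,h(\lambda)}{\lambda}. \tag{9}$$

The function $h$ is integrable on $(0,\infty)$, by the proof of Lemma 1. It is non-increasing, since $|\Delta_\lambda|$ is the length of the part above $\lambda$ of the interval with endpoints $|u|$ and $|g|$. Hence $\sum_j2^jh(\varepsilon2^j)<\infty$ for every $\varepsilon>0$.

The bounds (9) with $n=4^j$ and $\lambda=\varepsilon2^j$ are thus summable in $j$. By the Borel–Cantelli lemma, a.s. for all large $j$ and all $4^{j-1}<k\le4^j$, we have $|g\circ\theta^k|<2\varepsilon2^j<4\varepsilon\sqrt k$. ∎

**Remarks.** (*a*) Theorem 4 allows $\sigma(F)=0$, and it implies both Theorem 4 and Theorem 7 of [2]. For example, when $\delta=2$ it suffices that $\alpha(n)=O(n^{-\gamma})$ with $\gamma>2$ and $T\in L^p$ with $p>4/3$. The LIL of [2] asks for $\alpha(n)=o(n^{-336})$ and $p>66$.

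(*b*) Giraudo [10, Theorem 2.4] shows that the boundary term is negligible in the LIL when $g\in L^{q'}$ and $g-g\circ\theta\in L^q$. Here $g-g\circ\theta=M-F$ is only known to lie in $L^2$.

### 5.2. The Doukhan–Massart–Rio assumption

The last sentence of [2] asks about stopping functionals under the assumption of Doukhan, Massart and Rio [8]. That assumption is the first condition in (10) below. It can be reached by omitting Hölder's inequality in (5).

**Proposition 1.** *Let $F\in L^2(\mathcal F_T)$ be centred, $Q:=Q_{|F|}$ and $b_n:=\mathbb P(T>n)$. The conclusions of Theorems 3 and 4 hold whenever*

$$\sum_{n\ge1}\int_0^{\alpha(n)}Q^2(z)\,dz<\infty\qquad\text{and}\qquad\sum_{n\ge0}\int_0^{b_n}Q(z)Q(z/b_n)\,dz<\infty. \tag{10}$$

*Proof.* Assumption (H) served only to make the series defining $g$ and the series (8) converge absolutely in $L^1$. It is therefore enough to prove that $\sum_k\mathbb E((1+|F|)|K^kF|)<\infty$.

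We may assume that $\|F\|_1=1$ and $\alpha(n)\le1$. Set $V:=(1+|F|)\operatorname{sgn}(K^kF)$ and $G:=(V-\mathbb E(V))\circ\theta^k$, so that $Q_{|G|}\le Q+3$. Let $a$ and $b$ be as in Theorem 2, with $m=[k/2]$. By (2), (4) and the equalities in (5),

$$\mathbb E\big((1+|F|)|K^kF|\big)=\mathbb E(FG)\le4\int_0^aQ(z)\big(Q(z)+3\big)\,dz+2\int_0^bQ(z)\big(Q(z/b)+3\big)\,dz.$$

Since $Q$ is non-increasing and $\int_0^1Q=1$, Chebyshev's integral inequality gives, for $0<c\le1$,

$$\int_0^cQ(z)\,dz\le\int_0^cQ(z)Q(z/c)\,dz\le\int_0^cQ^2(z)\,dz.$$

The preceding bound is thus at most $16\int_0^aQ^2(z)\,dz+8\int_0^bQ(z)Q(z/b)\,dz$, which is summable in $k$ by (10). ∎

By the Cauchy–Schwarz inequality, the second condition in (10) holds as soon as $\sum_n\mathbb P(T>n)^{1/2}<\infty$. For $T=0$ one recovers the CLT of [8] and the LIL of Rio [15], in their non-functional forms.

## 6. Conclusion

The covariance bound of [2] comes from two inclusions between events, and all its limit theorems come from the single decomposition (7). The convex functions $\psi_\lambda$ give both the variance of the martingale part and the a.s. size of the boundary term. For the shift method, this means that the exact a.s. rate of convergence holds under the same assumptions as the CLT.
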